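# Depth of Label Ambiguity in Linear Classification: A Polynomial-Time Learner and a Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) is widely used for classification, yet it is unclear when a classifier needs label distributions and when single labels suffice. We study this question for efficient learners. Suppose that an unknown linear model ranks the labels of each instance, that its first label has description degree at least $1-\eta$, and that only its first $r$ labels have positive degrees. The degrees and the instance distribution are otherwise arbitrary, and the learner sees one sampled label per instance.

First, we propose the **L**abel **A**mbiguity **M**achine (LAM). For finite-precision inputs without tied scores, it runs in polynomial time and predicts $r-1$ labels that contain the sampled label with probability at least $1-\eta-\epsilon$. For $r=2$, this is classification with error $\eta+\epsilon$ for any number of labels. Second, for every $\eta>0$ and every polynomial budget, we prove that once $r$ is a large enough constant, statistical query algorithms cannot noticeably beat guessing among $r$ labels. Exact label distributions make the same problems easy.

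## 1. Introduction

In Label Distribution Learning (Geng, 2016), every label describes an instance to some degree, and the degrees sum to one. A face may be mostly angry, partly disgusted, and not happy at all. Many applications finally need only one label. Wang & Geng (2021) pointed out the resulting objective mismatch: fitting the degrees well and classifying well are different goals. Their remedy gives a special role to the sub-optimal label, through the margin between the first two labels and the margin between the second and the third.

This leaves a basic question open: **when does classification need label distributions?** Read the degrees as conditional probabilities, and suppose that the optimal label is a linear function's highest-scoring label. Given exact label distributions, linear programming approaches the Bayes error. Given one sampled label per instance, empirical risk minimization also does so, but it is not efficient. The question is therefore computational.

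With two labels, a degree of at least $1-\eta$ on the optimal label is the Massart noise condition, and error $\eta+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2019). With more labels, a second quantity appears: how far down the ranking the remaining degree may lie. We call it the **depth of ambiguity**. At depth two, the optimal label is confused only with the sub-optimal one, and this pair changes from instance to instance. The degrees may still vary arbitrarily, so the label distribution itself need not be learnable.

Our main contributions are as follows. All of them concern one sampled label per instance.

1. We propose LAM and prove that, for finite-precision inputs without tied scores, it attains error $\eta+\epsilon$ at depth two in polynomial time. This holds for every instance distribution and any number of labels. At depth $r$, it gives the same guarantee for lists of $r-1$ labels (Theorem 1 and Corollary 1).
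2. We give an online version with a dimension-free bound in terms of the first and second margins (Theorem 2).
3. We prove that, at a large enough constant depth $r$, statistical query algorithms with a given polynomial budget attain accuracy only $1/r+o(1)$, however small the constant $\eta>0$ is (Theorem 3). We also show that extending the depth-two guarantee to depth three at $\eta=1/2$ would learn intersections of two halfspaces (Theorem 4).

Section 2 reviews related work. Section 3 presents LAM, Section 4 states the guarantees and their limits, and Section 5 concludes. All proofs are in the appendix.

## 2. Related Work

Our results draw on two lines of research: classification with label distributions, and noise-tolerant linear classification.

Gao et al. (2018) noticed the mismatch of objectives in age estimation. Wang & Geng (2019) bounded the excess error by the $L_1$-norm loss of the learned label distribution. Wang & Geng (2021) introduced the two label distribution margins and proved generalization bounds in terms of empirical surrogate losses. Zhao & Zhu (2023) compared the sample complexities of sampled and soft labels on finite domains. These works do not determine what an efficient learner can attain from single labels.

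For two labels, Blum et al. (1998) and Cohen (1997) learned halfspaces under random classification noise. Diakonikolas et al. (2019) attained error $\eta+\epsilon$ under Massart noise, and showed that minimizing a convex margin loss does not suffice. Chen et al. (2020) gave proper learners. Chandrasekaran et al. (2024) and Diakonikolas & Zarifis (2024) gave simple algorithms for the margin case. Efficient statistical query algorithms cannot improve on $\eta$ in general (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022).

For more labels, Fotakis et al. (2022) learned linear rankings from complete noisy rankings under Gaussian inputs. Diakonikolas et al. (2024) obtained an advantage over random actions in a bandit problem with linearly ranked rewards. Diakonikolas et al. (2025) proved statistical query lower bounds for known noise matrices: optimal error is hard with three labels, and beating the trivial hypothesis is hard with many labels and a small gap between the correct label's probability and the others. In our lower bound, that gap is at least $1-2\eta$ on every instance. We know of no earlier distribution-free polynomial-time guarantee of $\eta+\epsilon$ at depth two, although flipping to the second most likely class is used in experiments on label noise (Zhang et al., 2021).

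We borrow three tools:

- dividing an update by the predicted margin (Chen et al., 2020; Chandrasekaran et al., 2024);
- combining outlier removal with cutting planes (Blum et al., 1998; Cohen, 1997);
- approximating parity by a threshold function of square-root degree (Aspnes et al., 1994), which Daniely (2016) used for hardness.

The new ingredients are the reference label distribution of Section 3.3 and the sampling chain of Appendix D.

## 3. The LAM Approach

We first fix the notations and define the depth of ambiguity. We then introduce the reference label distribution and give the optimization method.

### 3.1. Notations

Let $\mathcal X\subseteq\mathbb R^q$ be the input space and $[m]=\{1,\dots,m\}$ the label space. Each $\boldsymbol x$ has a label distribution $D_{\boldsymbol x}=(d^1_{\boldsymbol x},\dots,d^m_{\boldsymbol x})$. An example $(\boldsymbol x,y)$ is drawn by sampling $\boldsymbol x$ from an arbitrary distribution and then $y\sim D_{\boldsymbol x}$.

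An unknown matrix $\boldsymbol W^*\in\mathbb R^{q\times m}$ gives the scores $s=\boldsymbol W^{*\top}\boldsymbol x$. Let $s_{(1)}\ge\dots\ge s_{(m)}$ be the sorted scores, and let $d^{(j)}_{\boldsymbol x}$ be the degree of the label with the $j$th highest score. Define
$$\alpha_{\boldsymbol x}=s_{(1)}-s_{(2)},\qquad \beta_{\boldsymbol x}=s_{(2)}-s_{(3)}.$$
These are the two margins of Wang & Geng (2021), applied to scores.

Let $e_j$ be the $j$th unit vector and $t_\pm=\max\{\pm t,0\}$. Parameter matrices carry the Frobenius inner product and norm.

A random list of $L$ labels is described by its inclusion probabilities, which lie in
$$\mathcal H_L=\Big\{h\in[0,1]^m:\sum\nolimits_j h_j=L\Big\}.$$
Every point of $\mathcal H_L$ can be sampled efficiently as such a list. The **coverage** of a predictor $h:\mathcal X\to\mathcal H_L$ is $\mathbb E[h_y(\boldsymbol x)]$. For $L=1$ it is the accuracy, that is, one minus the error probability.

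### 3.2. Depth of Ambiguity

**Definition 1.** *The label distributions have depth $r$ and level $\eta$ if, for every $\boldsymbol x$, $d^{(1)}_{\boldsymbol x}\ge1-\eta$ and $d^{(j)}_{\boldsymbol x}=0$ for all $j>r$.*

For $r=m$, this is the multi-class Massart condition with no further restriction. LAM works under the following more general condition.

**Definition 2.** *Let $0<\tau\le1$. The label distributions are $(L,\tau)$-concentrated if, for every $\boldsymbol x$ and every $j\in[m]$,*
$$d^{(1)}_{\boldsymbol x}+\dots+d^{(j)}_{\boldsymbol x}\ \ge\ \min\{1,\ \tau\max\{1,j/L\}\}.$$

Depth $r\ge2$ and level $\eta<1$ imply $(r-1,1-\eta)$-concentration. Indeed, the left side is at least $1-\eta$ for $j<r$ and equals one for $j\ge r$.

### 3.3. Reference Label Distribution

LAM does not estimate $D_{\boldsymbol x}$. It compares each observed label with a label distribution that is slightly too ambiguous to be true. Let $\mathcal P_\sigma$ be the set of probability vectors on $[m]$ whose $L$ largest entries sum to at most $\sigma$.

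**Lemma 1.** *Let $L/m\le\sigma<1$ and $u\in\mathbb R^m$ be rational. In polynomial time, one can compute $p\in\mathcal P_\sigma$, $h\in\mathcal H_L$ and $\mu\ge0$ such that*
$$u_j-\langle p,u\rangle\le\mu\,(h_j-\sigma)\quad\text{for all } j\in[m].\tag{1}$$

We call $p$ the **reference label distribution** of the predicted scores $u$, and we predict with $h=h(u)$.

For $L=1$ and $\sigma\ge1/2$, we use an explicit choice. Let $\hat y$ and $\hat y'$ be the first and second labels under $u$, and take
$$p=\sigma e_{\hat y}+(1-\sigma)e_{\hat y'},\qquad h=e_{\hat y},\qquad \mu=u_{\hat y}-u_{\hat y'}.\tag{2}$$
Thus $\mu$ generalizes the predicted margin.

Eq. (1) says that if the coverage is low, then $(e_y-p)/\mu$ points away from the predicted scores on average. The next lemma says that it points towards the true scores.

**Lemma 2.** *Suppose that $D_{\boldsymbol x}$ satisfies Definition 2 for the scores $s$. Let $\epsilon>0$ and $p\in\mathcal P_{\tau-\epsilon}$, and put $A=\frac12\sum_jp_j|s_j-\langle p,s\rangle|$. For $y\sim D_{\boldsymbol x}$, let*
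$$Z=\min\{s_y-\langle p,s\rangle,\ A/\epsilon\}.$$
*Then $|Z|\le A/\epsilon$ almost surely, and $\mathbb E Z\ge\epsilon A$.*

The fluctuation and the mean are controlled by the same quantity $A$. Moreover, $A$ is a seminorm of $\boldsymbol W^*$ that is known before $y$ is seen. This is why no margin assumption will be needed.

### 3.4. Optimization Method

The two lemmas separate a poor model from $\boldsymbol W^*$, so we apply the ellipsoid method. For an instance $\boldsymbol x_i$ with reference $p_i$ and weight $\omega_i$, define the linear map $M_i:\mathbb R^{q\times m}\to\mathbb R^m$ by
$$(M_i\boldsymbol W)_j=\omega_i\,p_{ij}\,\langle e_j-p_i,\ \boldsymbol W^\top\boldsymbol x_i\rangle.$$
The parameters $T,n,\kappa,B$ below are set in Appendix B.

**Algorithm 1** (LAM). Put $\sigma=\tau-\epsilon$. If $\sigma<L/m$, return a uniformly random list. Otherwise, for $t=1,\dots,T$:

1. Let $\boldsymbol W_t$ be the center of the current ellipsoid.
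2. Draw $n$ fresh examples. Compute $(p_i,h_i,\mu_i)$ from $\boldsymbol W_t^\top\boldsymbol x_i$ by Lemma 1.
3. If $\frac1n\sum_i h_{i,y_i}\ge\sigma-2\epsilon$, return $\boldsymbol x\mapsto h(\boldsymbol W_t^\top\boldsymbol x)$.
4. If at least $\epsilon n$ indices have $\mu_i=0$, let $J$ be these indices, with $\omega_i=1$. Otherwise let $J=\{i:\mu_i>0\}$, with $\omega_i=1/\mu_i$.
5. While some $i\in J$ violates $M_i^\top M_i\preceq\kappa\big(2^{-B}I+\sum_{l\in J}M_l^\top M_l\big)$, delete it from $J$.
6. Put $\boldsymbol V=\sum_{i\in J}\omega_i\boldsymbol x_i(e_{y_i}-p_i)^\top$, and keep the half of the ellipsoid on which $\langle\boldsymbol V,\boldsymbol W-\boldsymbol W_t\rangle\ge0$.

There is also a fast version. Fix $\rho>0$ and a non-decreasing function $\pi:[0,\infty)\to[1/2,1]$. **Online LAM** starts from $\boldsymbol W_1=0$. On an example $(\boldsymbol x,y)$, it finds the first two labels $\hat y,\hat y'$ under $\boldsymbol W_t^\top\boldsymbol x$ and their score gap $g$, and updates
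$$\boldsymbol W_{t+1}=\boldsymbol W_t+\frac{\lambda}{g+\rho}\,\boldsymbol x\,\big(e_y-\pi(g)e_{\hat y}-(1-\pi(g))e_{\hat y'}\big)^\top.\tag{3}$$
After $n$ examples, it returns the linear classifier of a uniformly random iterate among $\boldsymbol W_1,\dots,\boldsymbol W_n$.

## 4. Theoretical Analysis

### 4.1. Guarantees of LAM

Call a problem **$b$-bit** if all instances and $\boldsymbol W^*$ have integer entries of absolute value at most $2^b$, and the scores of each instance are distinct. Ties broken by a fixed order of the labels can be absorbed into a bias coordinate. We take $\tau$ and $\epsilon$ to be rationals of at most $b$ bits.

**Theorem 1.** *Consider a $b$-bit problem whose label distributions are $(L,\tau)$-concentrated, and let $\epsilon,\delta\in(0,1/2)$. Given $L,\tau,b,\epsilon,\delta$, LAM uses $\mathrm{poly}(q,m,b,1/\epsilon,\log(1/\delta))$ examples and time. With probability at least $1-\delta$, it returns a predictor of $L$ labels whose coverage is at least $\tau-4\epsilon$.*

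**Corollary 1.** *For $b$-bit problems of known depth $r\ge2$ and level $\eta<1$, the following are attainable in polynomial time, with probability at least $1-\delta$:*

1. *a list of $r-1$ labels with coverage at least $1-\eta-\epsilon$;*
2. *a classifier with accuracy at least $(1-\eta-\epsilon)/(r-1)$;*
3. *for $r=2$, a classifier with error probability at most $\eta+\epsilon$, which is linear if $\eta+\epsilon\le1/2$.*

For the first item, apply Theorem 1 with $\epsilon/4$. For the second, pick a uniform member of the list. The third follows from the first and Eq. (2). Thus the known guarantee for two labels extends to any number of labels, provided that ambiguity stops at the sub-optimal label.

The next theorem lets ambiguity depend on the margin and lets lower labels have positive degrees. It charges for the latter through
$$\xi_{\boldsymbol x}=\sum_{j\ge3}d^{(j)}_{\boldsymbol x}\,(s_{(2)}-s_{(j)}),$$
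which vanishes at depth two.

**Theorem 2.** *Let $m\ge3$ and $\|\boldsymbol W^*\|\le\Lambda$. Suppose that $\|\boldsymbol x\|\le1$ and $d^{(1)}_{\boldsymbol x}\ge\pi(\alpha_{\boldsymbol x})$ for all $\boldsymbol x$. With $\lambda=\Lambda\rho/\sqrt{2n}$, the expected accuracy of Online LAM is at least*
$$\mathbb E\big[\pi(\alpha_{\boldsymbol x}-2\rho)\,;\ \alpha_{\boldsymbol x}\ge2\rho,\ \beta_{\boldsymbol x}\ge\rho\big]-\frac{2\,\mathbb E\xi_{\boldsymbol x}}{\rho}-\frac{\Lambda}{\rho}\sqrt{\frac2n},$$
*where $\mathbb E[\,\cdot\,;\cdot\,]$ denotes the expectation restricted to the stated event.*

For example, take depth two, $\pi\equiv1-\eta\ge1/2$, and margins that always satisfy the two inequalities. Then $2\Lambda^2/(\rho\epsilon)^2$ examples give expected error at most $\eta+\epsilon$, whatever $q$ and $m$ are.

### 4.2. Limits of Learning from Single Labels

A statistical query (SQ) algorithm (Kearns, 1998) asks for expectations $\mathbb E\phi(\boldsymbol x,y)$ with $|\phi|\le1$, and receives each one up to an additive tolerance. We place no restriction on the form of its output.

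**Theorem 3.** *For every $\eta\in(0,1/2)$ and $c\ge1$, there is $r_0$ such that the following holds for all fixed $m\ge r\ge r_0$ and all large $q$. Consider any SQ algorithm that makes at most $q^c$ queries of tolerance $q^{-c}$ and outputs a predictor of $L$ labels. There are an $O(1)$-bit problem on $\{\pm1\}^q$ of depth $r$ and level $\eta$, and valid answers, for which the coverage is at most $L/r+q^{-c}$ with probability at least $0.9$.*

For $L=1$, the Bayes accuracy is at least $1-\eta$, while the learner attains only $1/r+q^{-c}$. Corollary 1 attains $(1-\eta)/(r-1)-\epsilon$, so the two bounds agree up to a factor $1-\eta$. Likewise, coverage $1-\eta$ requires about $(1-\eta)r$ labels, and LAM uses $r-1$.

Now suppose that the examples carry their exact label distributions. Since $\eta<1/2$, each one reveals the highest-scoring label. Linear programming finds a consistent linear classifier, and the standard realizable bound for such classifiers gives the Bayes error plus $\epsilon$ in polynomial time, at every depth. Label distributions can therefore add at most $\eta+\epsilon$ to the attainable accuracy at depth two. At large depth, they raise it from the SQ limit $1/r+o(1)$ to at least $1-\eta-\epsilon$.

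An obstacle appears already at the third label.

**Theorem 4.** *Fix $c>0$. Suppose that a $\mathrm{poly}(q,b)$-time algorithm attains accuracy $1/3+c$, with probability at least $2/3$ and an efficiently evaluable classifier, on every $b$-bit problem with three labels, depth three and level $1/2$. Then intersections of two halfspaces with $b$-bit integer weights and inputs are PAC learnable in polynomial time.*

At depth two and the same level, LAM attains accuracy $1/2-\epsilon$. We know of no polynomial-time learner for intersections of two halfspaces; Sherstov (2013) proved that the polynomial threshold method cannot provide one.

## 5. Conclusion

The depth of ambiguity strongly affects what efficient linear classification can attain from single labels. At depth two, LAM matches the binary guarantee $\eta+\epsilon$ for any number of labels. At large depth $r$, SQ algorithms are limited to accuracy about $1/r$, which LAM nearly attains, and exact label distributions remove this limit.

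Our results have limitations. The lower bound is for SQ algorithms only, and $r_0$ is large. We do not determine the best efficient accuracy at small depths $r\ge3$ with $\eta<1/2$. The polynomial in Theorem 1 is not optimized, and we report no experiments.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $p$ maximize $\langle p,u\rangle$ over $\mathcal P_\sigma$, which contains the uniform distribution. Besides the simplex constraints, this program has the constraints $\sum_{j\in S}p_j\le\sigma$ for all $|S|=L$.

Let $\mu_S\ge0$ be their multipliers, and put $\mu=\sum_S\mu_S$ and $z=\sum_S\mu_S\mathbf 1_S$. Since $\mathcal H_L$ is the convex hull of the vectors $\mathbf 1_S$, the dual is
$$\min\ \theta+\sigma\mu\quad\text{s.t.}\quad u_j\le\theta+z_j,\quad 0\le z_j\le\mu,\quad \sum\nolimits_jz_j=L\mu .$$
The dual has polynomial size, and sorting separates the primal constraints, so both are solvable in polynomial time. Put $h=z/\mu$, or take any list if $\mu=0$. Strong duality gives $\langle p,u\rangle=\theta+\sigma\mu$, which yields (1). The choice (2) satisfies (1) by direct substitution. ∎

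**Proof of Lemma 2.** Put $t_j=s_j-\langle p,s\rangle$, so that $\mathbb E_pt_+=\mathbb E_pt_-=A$. Form $p'$ from $p$ by removing mass $\epsilon$ from the lowest-scoring labels and adding it to the highest-scoring label. Then $p'\in\mathcal P_\tau$, and three facts hold.

- By Markov's inequality, $p(t<-A/\epsilon)\le\epsilon$. Hence $t\ge-A/\epsilon$ almost surely under $p'$.
- The removed mass has the largest values of $t_-$. Hence $\mathbb E_{p'}t_-\le(1-\epsilon)A$.
- We have $\mathbb E_{p'}\min\{t_+,A/\epsilon\}\ge A$. If $\max_jt_j\ge A/\epsilon$, the added mass alone contributes $A$. Otherwise nothing is truncated, and moving mass upward cannot decrease $\mathbb E t_+$.

So both claims hold when $y\sim p'$.

A member of $\mathcal P_\tau$ gives any $j$ labels mass at most $\tau$ if $j\le L$. If $j\ge L$, it gives them at most $\min\{1,\tau j/L\}$, by averaging over subsets of size $L$. By Definition 2, $s_y$ under $D_{\boldsymbol x}$ therefore stochastically dominates $s_y$ under $p'$. Since $Z$ is non-decreasing in $s_y$ and at most $A/\epsilon$, both claims transfer to $D_{\boldsymbol x}$. ∎

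### B. Proof of Theorem 1

If $\sigma<L/m$, a random list has coverage $L/m>\sigma$. Assume otherwise, and put $N=qm$.

**Parameters.** Let $\boldsymbol U_0=2^{b+2}\boldsymbol W^*$. For $k\in[N]$, obtain $\boldsymbol U_k$ by adding one to the $k$th entry of $\boldsymbol U_0$. Score gaps under $\boldsymbol U_0$ are at least $2^{b+2}$, and the change moves one score by at most $2^b$. So every $\boldsymbol U_k$ induces the same rankings as $\boldsymbol W^*$, and Lemma 2 applies to each. Their convex hull has volume $1/N!$ and lies in the ball of radius $2^{2b+3}\sqrt N$.

We use the central-cut ellipsoid method with rounding (Grötschel et al., 1988, Section 3.2), started from this ball. Its centers have $\mathrm{poly}(N,b)$ bits. After $T=\mathrm{poly}(N,b)$ cuts with nonzero normals, the points of the ball that satisfy all the cuts have volume below $1/N!$.

All $p_i$ and $\omega_i$ are rationals of polynomial bit length. Since $\sigma<1$, each $p_i$ has at least two positive entries. Since scores are distinct, $M_i\boldsymbol U_k\ne0$. Hence there is a polynomial $B$, independent of $n$, such that always
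$$\|M_i\|_{\rm op}^2\le2^B,\qquad \|M_i\boldsymbol U_k\|_2^2\ge2^{-B}\|\boldsymbol U_k\|^2.\tag{4}$$
Set $\kappa=\epsilon^4/\big(4m\ln(2T(N+1)/\delta)\big)$. Choose a polynomially large $n$ with
$$\frac N\kappa\ln(1+n4^B)<\epsilon n,\qquad Te^{-2n\epsilon^2}\le\delta/2 .$$

**Few indices are deleted.** Let $\Sigma=2^{-B}I+\sum_{l\in J}M_l^\top M_l$. When $i$ is deleted, the eigenvalues of $\Sigma^{-1/2}M_i^\top M_i\Sigma^{-1/2}$ lie in $[0,1)$, and one exceeds $\kappa$. So $\det\Sigma$ is multiplied by less than $1-\kappa$.

The determinant always lies between $2^{-BN}$ and $(2^{-B}+n2^B)^N$. Thus fewer than $\epsilon n$ indices are deleted. Initially $|J|\ge\epsilon n$, so $J$ remains nonempty.

**The current model is on one side.** We claim that $\langle\boldsymbol V,\boldsymbol W_t\rangle\le0$ whenever Step 3 does not stop. If $\mu_i=0$ on $J$, this is immediate from (1). Otherwise, fewer than $2\epsilon n$ indices are outside $J$, and (1) gives
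$$\langle\boldsymbol V,\boldsymbol W_t\rangle\le\sum_{i\in J}(h_{i,y_i}-\sigma)\le\sum_{i=1}^n(h_{i,y_i}-\sigma)+2\epsilon n<0 .$$

**The true models are on the other side.** Define $\boldsymbol V$ whether or not Step 3 stops. Condition on the earlier rounds and on the instances of round $t$. This fixes $J$, and the labels remain independent with laws $D_{\boldsymbol x_i}$.

Fix $k$ and put $A_i=\frac12\|M_i\boldsymbol U_k\|_1>0$. All sums below run over $J$. By Step 5 and (4), every $i\in J$ satisfies
$$\|M_i\boldsymbol U_k\|_2^2\le2\kappa\sum_l\|M_l\boldsymbol U_k\|_2^2 .$$
Comparing the $1$-norm and $2$-norm on $\mathbb R^m$ gives $A_i^2\le2m\kappa\sum_lA_l^2$. Since $\sum_lA_l^2\le(\max_lA_l)\sum_lA_l$, it follows that
$$\Big(\sum_lA_l\Big)^2\ge\frac1{2m\kappa}\sum_lA_l^2 .$$

By Lemma 2, $\langle\boldsymbol V,\boldsymbol U_k\rangle\ge\sum_iZ_i$, where the $Z_i$ are independent, $|Z_i|\le A_i/\epsilon$ and $\mathbb EZ_i\ge\epsilon A_i$. Hoeffding's inequality gives
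$$\mathbb P\big(\langle\boldsymbol V,\boldsymbol U_k\rangle\le0\big)\le\exp\Big(-\frac{\epsilon^4(\sum_lA_l)^2}{2\sum_lA_l^2}\Big)\le e^{-\epsilon^4/(4m\kappa)}=\frac{\delta}{2T(N+1)} .$$

**Conclusion.** With probability at least $1-\delta/2$, every cut satisfies $\langle\boldsymbol V,\boldsymbol U_k\rangle>0\ge\langle\boldsymbol V,\boldsymbol W_t\rangle$ for all $k$. Such cuts have nonzero normals and retain a simplex of volume $1/N!$. So the algorithm must stop in Step 3.

By Hoeffding's inequality again, with probability at least $1-\delta/2$, no round overestimates its coverage by more than $\epsilon$. The returned coverage is then at least $\sigma-3\epsilon=\tau-4\epsilon$. ∎

### C. Proof of Theorem 2

Write (3) as $\boldsymbol W_{t+1}=\boldsymbol W_t+\lambda\boldsymbol V_t$, so that $\|\boldsymbol V_t\|^2\le2/\rho^2$. Expanding $\|\boldsymbol W_{t+1}-\boldsymbol W^*\|^2$ and summing gives
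$$\sum_{t=1}^n\langle\boldsymbol V_t,\boldsymbol W^*-\boldsymbol W_t\rangle\le\frac{\Lambda^2}{2\lambda}+\frac{\lambda n}{\rho^2}=\frac{\Lambda\sqrt{2n}}\rho.\tag{5}$$

Condition on $\boldsymbol W_t$ and $\boldsymbol x$, and drop the subscript $\boldsymbol x$. Put $\sigma=\pi(g)$, $p=\sigma e_{\hat y}+(1-\sigma)e_{\hat y'}$, $d=d^{(1)}$ and $a=d^{\hat y}$. Let $G$ be the conditional mean of the $t$th term of (5). Eqs. (1) and (2) remain valid at $\sigma=1$, and they give
$$G+a\ \ge\ \frac{\langle D-p,s\rangle+\rho a+\sigma g}{g+\rho}=\sigma+\frac{\Psi}{g+\rho},\qquad \Psi=\langle D-p,s\rangle+\rho(a-\sigma).\tag{6}$$
We have $\langle D,s\rangle=s_{(2)}+d\alpha-\xi$. Since $\sigma\ge1/2$, we also have $\langle p,s\rangle\le s_{(2)}+\sigma\alpha$. Monotonicity of $\pi$ gives
$$(\pi(v)-\sigma)(v-g)\ge0\quad\text{for all } v\ge0.\tag{7}$$
Hence $\langle D-p,s\rangle\ge(\pi(\alpha)-\sigma)g-\xi$. By (6), $G+a\ge-\xi/\rho$ on every instance.

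Now suppose that $\alpha\ge2\rho$ and $\beta\ge\rho$. There are three cases, according to the true rank of $\hat y$.

- *First.* Then $a=d$, so $\Psi\ge(d-\sigma)(\alpha+\rho)-\xi$.
- *Second.* Then $\langle p,s\rangle\le s_{(2)}+(1-\sigma)\alpha$ and $a\ge1-d-\xi/\rho$. So $\Psi\ge(d+\sigma-1)(\alpha-\rho)-2\xi$.
- *Lower.* Then $\langle p,s\rangle\le s_{(2)}+(1-\sigma)\alpha-\sigma\beta$. So $\Psi\ge(d+\sigma-1)\alpha+\sigma(\beta-\rho)-\xi$.

Note that $d+\sigma-1\ge\max\{0,d-\sigma\}$. Take $v=\alpha$ in the first case and $v=\alpha-2\rho$ in the others. Then, by (7),
$$\Psi+2\xi\ge(\pi(v)-\sigma)(v+\rho)\ge(\pi(v)-\sigma)(g+\rho).$$
By (6), $G+a\ge\pi(\alpha-2\rho)-2\xi/\rho$ on these instances. Taking expectations, averaging over $t$ and applying (5) proves the theorem. ∎

### D. Proof of Theorem 3

A distribution on a Boolean cube is *$K$-wise uniform* if every non-constant multilinear monomial of degree at most $K$ has mean zero. We construct one such distribution for each label, while polynomials of degree much smaller than $K$ identify the optimal label. We then hide the relevant coordinates.

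**Step 1: one block.** Put $\theta=\eta/16$ and $k=4K+2$. For $z\in\{\pm1\}^k$, let $\chi(z)=\prod_iz_i$ and $S(z)=\sum_iz_i$. Call $z$ even if $\chi(z)=1$, which means that $S(z)\equiv k\pmod 4$. Define
$$Q(z)=\prod_{a\equiv k\ (\mathrm{mod}\ 4),\ |a|\le\sqrt{k/\theta}}(S(z)-a)^2 .$$
Its degree $\ell$ is at most $\sqrt{k/\theta}+2$. Fix $K$ so large that $K\ge(4c+2)\ell$.

Let $H$ be the zero set of $Q$, which consists of even points, and let $\mathcal T$ be the set of the other even points. Outside $H$ we have $Q\ge1$. Let $C$ be the uniform distribution on even points. It is $2K$-wise uniform, and Chebyshev's inequality gives $C(\mathcal T)\le\theta$.

Let $f$ be the part of the Fourier expansion of $2\cdot\mathbf 1_{\mathcal T}$ of degree at most $2K$. Fix $\gamma\in(0,1]$ with $\gamma|f|\le1/2$. Define $F$ by the following density relative to the uniform distribution:
$$(1-\chi)(1-\gamma f)+2\gamma\mathbf 1_{\mathcal T}\ =\ 1+\gamma(2\cdot\mathbf 1_{\mathcal T}-f)-\chi(1-\gamma f).$$
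The left side is nonnegative. On the right, all terms other than $1$ have degree above $2K$. Thus $F$ is a $2K$-wise uniform probability distribution. It vanishes exactly on $H$, and $F(z)=\gamma C(z)$ on $\mathcal T$. None of these objects depends on $r$.

**Step 2: the chain.** For $j\in[r]$, define a distribution $P_j$ on $\boldsymbol z=(z_1,\dots,z_r)\in\{\pm1\}^{rk}$ as follows. Visit block $j$ first, and the other blocks in uniformly random order. Draw the visited blocks from $C$ until one lands in $H$. Draw all later blocks from $F$.

Each $P_j$ is $2K$-wise uniform. To see this, take a non-constant monomial of degree at most $2K$ and fix the order. Consider the last visited block that the monomial involves. Given the earlier blocks, its law is $C$ or $F$, so the conditional mean is zero.

Let $t(\boldsymbol z)$ count the blocks in $\mathcal T$. Let $\mathcal G$ be the set of $\boldsymbol z$ that have exactly one block in $H$ and satisfy $t(\boldsymbol z)\le\gamma\eta(r-1)/4$. The chain never puts two blocks in $H$, and it puts none there with probability at most $\theta^r$. The number of $\mathcal T$-blocks drawn from $C$ has a geometric tail. The number drawn from $F$ is dominated by a binomial variable with mean $\gamma\eta(r-1)/16$. By Chernoff's bound,
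$$P_j(\mathcal G^c)\le\zeta_r:=\theta^r+\theta^{\gamma\eta(r-1)/8}+e^{-\gamma\eta(r-1)/48}.$$

Fix $\boldsymbol z\in\mathcal G$. Let $i$ be its block in $H$, and put $t=t(\boldsymbol z)$. Then
$$P_i(\boldsymbol z)=C(z_i)\prod_{j\ne i}F(z_j)>0 .$$
Any other label generates $\boldsymbol z$ by first visiting $a\ge1$ distinct $\mathcal T$-blocks and then block $i$. Given its first block, each such initial order has probability $1/((r-1)\cdots(r-a))$. Each of the $a$ blocks contributes a likelihood ratio $C/F=1/\gamma$. Therefore
$$\sum_{j\ne i}\frac{P_j(\boldsymbol z)}{P_i(\boldsymbol z)}=\sum_{a=1}^t\frac{t(t-1)\cdots(t-a+1)}{\gamma^a\,(r-1)\cdots(r-a)}\le\sum_{a\ge1}\Big(\frac\eta4\Big)^a\le\frac\eta3.\tag{8}$$

**Step 3: removing the exceptional set.** Let $\Phi(\boldsymbol z)$ be the vector of all $R\le(rk+1)^K$ multilinear monomials of degree at most $K$, including the constant. Since $\zeta_r$ decays exponentially, there is $r_0$ with $R\zeta_r\le1/4$ for all $r\ge r_0$.

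By $2K$-wise uniformity, $\mathbb E_{P_j}\Phi\Phi^\top=I$. Hence $\Gamma_j=\mathbb E_{P_j}[\mathbf 1_{\mathcal G}\Phi\Phi^\top]\succeq\frac12I$. Define
$$v_j=\Gamma_j^{-1}\,\mathbb E_{P_j}[\mathbf 1_{\mathcal G^c}\Phi],\qquad P'_j=\mathbf 1_{\mathcal G}\,(1+\langle v_j,\Phi\rangle)\,P_j .$$
Then $|\langle v_j,\Phi\rangle|\le2R\zeta_r\le1/2$ and $\mathbb E_{P'_j}\Phi=\mathbb E_{P_j}\Phi$. So $P'_j$ is a $K$-wise uniform probability distribution supported on $\mathcal G$. The ratios in (8) grow by a factor of at most three, so $\sum_{j\ne i}P'_j(\boldsymbol z)\le\eta P'_i(\boldsymbol z)$.

Draw $y$ uniformly from $[r]$ and $\boldsymbol z\sim P'_y$. At every $\boldsymbol z\in\mathcal G$, the label $i$ with $z_i\in H$ has conditional probability at least $1-\eta$. Define the scores
$$s_j=-(r+1)Q(z_j)-j\quad(j\le r),\qquad s_j=-(r+1)(1+\max Q)-j\quad(j>r).$$
They are distinct, label $i$ is first, and the labels in $[r]$ occupy the first $r$ ranks. The label distributions therefore have depth $r$ and level $\eta$.

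**Step 4: hiding the blocks.** Let $\nu=\lfloor q^{1/\ell}\rfloor-1$, and let $\iota:[rk]\to[\nu]$ be an injection. Form $\boldsymbol w\in\{\pm1\}^\nu$ by placing $\boldsymbol z$ in the positions $\iota$ and independent uniform bits elsewhere. Let $\boldsymbol x$ list the multilinear monomials of $\boldsymbol w$ of degree at most $\ell$, padded with ones to length $q$. The scores are linear in $\boldsymbol x$, with integer coefficients bounded independently of $q$. This gives an $O(1)$-bit problem for each $\iota$.

Write $\mathbb E_\iota$ for expectation under this problem. Write $\mathbb E_0$ for expectation when $\boldsymbol w$ and $y\in[r]$ are uniform and independent. For a query $\phi$, let $\hat\phi_j$ denote the Fourier coefficients of $\boldsymbol w\mapsto\phi(\boldsymbol x,j)$. By $K$-wise uniformity,
$$|\mathbb E_\iota\phi-\mathbb E_0\phi|\le\frac1r\sum_{j\le r}\ \sum_{A\subseteq[rk],\ |A|>K}|\hat\phi_j(\iota(A))| .$$
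Choose $\iota$ uniformly at random. By Parseval's identity and Cauchy–Schwarz, the mean of $|\hat\phi_j(\iota(A))|$ is at most $\binom\nu{|A|}^{-1/2}$. So the mean of the right side is
$$O(\nu^{-K/2})=O(q^{-2c-1}).$$
By Markov's inequality, it exceeds $q^{-c}$ with probability $O(q^{-c-1})$.

Fix the algorithm's coins and run it with the answers $\mathbb E_0\phi$. Its queries and its output $h$ are then independent of $\iota$. Treat $h_y(\boldsymbol x)$ as one more query. With probability $1-O(1/q)$, all the answers are valid, and the coverage is at most
$$\mathbb E_0h_y(\boldsymbol x)+q^{-c}\le L/r+q^{-c}.$$
Let the oracle answer $\mathbb E_0\phi$ whenever this is valid, and answer exactly otherwise. Averaging over the coins yields a fixed $\iota$ as required. ∎

### E. Proof of Theorem 4

Let the target be $\{t_1>0,\ t_2>0\}$, where $t_1,t_2$ are integer affine functions. After adding a bias coordinate, the scores $(0,\ 1-4t_1,\ 2-4t_2)$ are linear. They are distinct modulo four, and label $1$ is first exactly on the positive instances.

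If the probability of a positive instance differs from $1/2$ by more than $c/4$, a constant hypothesis has advantage $c/4$. Otherwise, both class-conditional distributions $\mathbb P_\pm$ can be sampled efficiently by rejection, since $c\le2/3$.

Draw $y$ uniformly from $\{1,2,3\}$. Draw $\boldsymbol x\sim\mathbb P_+$ if $y=1$, and $\boldsymbol x\sim\mathbb P_-$ otherwise. The label distribution is $(1,0,0)$ on positive instances and $(0,\frac12,\frac12)$ on negative ones. It has depth three and level $1/2$.

The assumed algorithm returns a classifier $\hat y$ with
$$\tfrac13\big(\mathbb P_+(\hat y=1)+\mathbb P_-(\hat y\ne1)\big)\ge\tfrac13+c .$$
Predicting positive when $\hat y=1$ therefore has accuracy at least $1/2+3c/2-c/4$ under the original distribution. If $\hat y$ is randomized, we try several fixed settings of its coins. Validating these candidates together with the two constant hypotheses gives a weak learner with constant advantage under every distribution. Boosting (Schapire, 1990) completes the proof. ∎
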